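\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Convergence Rates of Memoryless Feedback for Stabilization and Consensus with Multiple Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, the convergence rate that a constant state feedback gain can guarantee for linear systems with multiple input delays. We consider controllable systems of order $n$ whose matrix $A$ has no eigenvalue in the open left half-plane. Let $\tau$ be the largest delay and $\delta\in(0,1]$ a normalized Hautus margin. It is shown that truncated pseudo-predictor feedback (TPPF) with prediction horizon at most $4\tau/\delta$ achieves the rate $\sigma>0$ whenever $\tr A+n\sigma\le\delta/(40\tau)$. Conversely, for every $n$, every $\tau$ and every $\delta\le1/500$, there are systems with one input and two delays for which no constant gain achieves the rate $\sigma$ unless $\tr A+n\sigma\le10\delta/\tau$. For polynomially unstable systems the worst-case rate is therefore of order $\delta/(n\tau)$, whereas with one delay the order $1/(n\tau)$ is always attainable. For consensus of identical agents the guarantee is divided by an eigenratio of the Laplacian. This is again sharp up to constants when $\delta\le1/500$ and the Laplacian spectrum is real.
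\end{abstract}

\section{Introduction}

Input delays can be compensated with or without memory. A controller that stores the past input can remove the delays from the closed loop and assign any convergence rate to a controllable plant \cite{artstein,mo}. A memoryless controller is easier to implement, and it still tolerates any given delay when the plant is at most polynomially unstable \cite{linfang,zld10,zld12}. The known designs use a small gain, however, and so converge slowly. It is natural to ask how much of this slowness is unavoidable.

Consider the linear system
\begin{equation}
\dot x(t)=Ax(t)+\sum_{i=1}^{p}B_iu(t-\tau_i),\label{sys}
\end{equation}
where $A\in\mathbf{R}^{n\times n}$, $B_i\in\mathbf{R}^{n\times m}$, and the delays $\tau_i\ge0$ are known constants. Put
\begin{equation}
\tau=\max_i\tau_i>0,\qquad B=\sum_{i=1}^p\e^{-A\tau_i}B_i,\qquad
\mathcal B(s)=\sum_{i=1}^p\e^{-s\tau_i}B_i .\label{BB}
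\end{equation}
Three controllers can be built from a gain $F$ that makes $A+BF$ Hurwitz.

\begin{itemize}
\item[A.] Predictor feedback applies $F$ to the sum of $x(t)$ and an integral of the past input \cite{artstein}. The closed-loop spectrum is that of $A+BF$.

\item[B.] Truncated predictor feedback (TPF) omits the integral, so that $u=Fx$. For multiple delays it was developed in \cite{zld10} and extended to time-varying delays in \cite{zl14tac}. Unknown delays are handled by time-varying gains in \cite{zz25}.

\item[C.] Truncated pseudo-predictor feedback (TPPF), due to Zhou and Cong \cite{zc}, is
\begin{equation}
u(t)=K_\theta x(t),\qquad K_\theta=F\e^{(A+BF)\theta}\e^{-A\theta},\label{tppf}
\end{equation}
with the horizon $\theta=\tau_1+\dots+\tau_p$. It extends the single-delay design of \cite{zhou14}. We leave $\theta\ge0$ free, so that $\theta=0$ gives the TPF.
\end{itemize}

Zhou and Cong take $F$ from a Riccati equation with a parameter $\gamma$. Assuming that $(A,B)$ is controllable and that the spectrum of $A$ is imaginary, they prove stabilization and consensus for all sufficiently small $\gamma$. Their theorems give no convergence rate, and the constants in their proof contain the factor $\e^{6\|A\|\theta}$.

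More is known for one delay. Low gain parameters of order $1/(n\tau)$ are admissible \cite{zld12,zhou14}, and some exponential instability can be allowed \cite{yoonlin}. Limits on the achievable rate follow by differentiating the characteristic function; see \cite{bbin} for plants with real poles, and \cite{knmm} for an earlier use of differentiation. For two delays, \cite{fueyo} treats pole placement for a scalar equation with an independent gain at each delay. In (\ref{sys}) all delayed terms carry the same input, and they can nearly cancel one another. We know of no earlier matching upper and lower bounds for this situation.

The purpose of this paper is to find how far the guarantees of \cite{zc} can be improved, by the TPPF or by any other constant gain. The answer involves a Hautus margin $\delta\in(0,1]$, given in Definition \ref{def}. For controllable systems with no eigenvalue in the open left half-plane, the contributions are as follows.

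\begin{enumerate}
\item The TPPF with $\theta\le4\tau/\delta$ achieves the rate $\sigma>0$ if $\tr A+n\sigma\le\delta/(40\tau)$ (Theorem \ref{th1}). The constant does not depend on $\|A\|$, on the number of inputs or on the number of delays. The key step is a quantitative Hautus test that needs no normality of $A$ (Proposition \ref{pp1}).

\item For $\delta\le1/500$ and every $n$ and $\tau$, we construct plants with two delays on which every real constant gain with rate $\sigma$ obeys $\tr A+n\sigma\le10\delta/\tau$ (Theorem \ref{th2}). In this range the worst-case guarantee of the TPPF can therefore be improved by a constant factor at most.

\item For consensus over a digraph with a spanning tree, the guarantee is divided by an eigenratio $\kappa$. For $\delta\le1/500$ and every such graph with a real Laplacian spectrum, the resulting order $\delta/(\kappa\tau)$ is sharp among protocols with a common constant gain (Theorem \ref{th3}).
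\end{enumerate}

Section \ref{sec2} formulates the problem. Sections \ref{sec3} and \ref{sec4} prove the guarantee and its converse, and Section \ref{sec5} applies both to consensus. Section \ref{sec6} gives two examples and Section \ref{sec7} concludes.

\textbf{Notation:} The symbol $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $X^{\mathrm H}$ is the conjugate transpose of $X$. For $P>0$ we write $\|x\|_P=\|P^{1/2}x\|$, and use the same symbol for the induced norm. The standard basis vectors are $e_1,\dots,e_n$, and $\ii$ is the imaginary unit. The letter $v$ always denotes a complex row vector.

\section{System Description and Problem Formulation}\label{sec2}

For a real or complex gain $K$, the convergence rate of (\ref{sys}) under $u=Kx$ is
\begin{equation}
\rho(K)=-\max\{\Re s:\ \det(sI-A-\mathcal B(s)K)=0\}.
\end{equation}
The closed loop is of retarded type. Hence the maximum exists, $\rho(K)$ is the supremum of the exponential decay rates common to all solutions, and asymptotic stability is equivalent to $\rho(K)>0$ \cite{hale}.

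\begin{assumption}\label{as1}
The pair $(A,B)$ is controllable, and every eigenvalue of $A$ has a nonnegative real part.
\end{assumption}

Under this assumption $\tr A\ge0$, with equality exactly in the polynomially unstable case considered in \cite{zc}. We measure controllability as follows.

\begin{definition}\label{def}
Let $0<\delta\le1$. System (\ref{sys}) \emph{has margin} $\delta$ if, in some real or complex state coordinates,
\begin{equation}
\delta\|v\|\le\tau\|v(\ii\omega I-A)\|+\frac1b\|v\mathcal B(\ii\omega)\|,
\qquad b=\sum_{i=1}^p\|B_i\|,\label{margin}
\end{equation}
for all $\omega\in\mathbf R$ and all $v\in\mathbf C^{1\times n}$.
\end{definition}

This is a version of the distance to uncontrollability \cite{eising}, restricted to the imaginary axis. It does not change when time or the input is rescaled. For a fixed polynomially unstable plant it measures the cancellation among the delayed terms, as the next lemma shows. The proof is in the appendix.

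\begin{lemma}\label{lm1}
Let Assumption \ref{as1} hold with $\tr A=0$, and let
\begin{equation}
\varepsilon=\min\left\{\frac{\|\sum_i\e^{-\lambda\tau_i}vB_i\|}{\sum_i\|vB_i\|}:\ vA=\lambda v,\ \|v\|=1\right\}.
\end{equation}
Then $0<\varepsilon\le1$, and no margin exceeds $\varepsilon$. There is a $c>0$, depending on $A,B_1,\dots,B_p$ but not on the delays, such that (\ref{sys}) has margin $c\varepsilon$ whenever $\tau\ge1$.
\end{lemma}

Our problem is to find the best rate that can be guaranteed from $n$, $\tau$, $\delta$ and $\tr A$.

As in \cite{zc}, the gain in (\ref{tppf}) is $F=-B^{\mathrm H}P$, where $P>0$ solves
\begin{equation}
A^{\mathrm H}P+PA-PBB^{\mathrm H}P=-\gamma P,\qquad\gamma>0.\label{are}
\end{equation}
In the original coordinates $P$ and $K_\theta$ are real. The change of coordinates $x\mapsto Tx$ replaces them by $T^{-\mathrm H}PT^{-1}$ and $K_\theta T^{-1}$, so it changes neither the controller nor its rate. We write
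\begin{equation}
A_\gamma=A+\tfrac\gamma2I,\qquad h=2\tr A_\gamma=2\tr A+n\gamma\ \ge\gamma .
\end{equation}
The following properties of (\ref{are}) are standard; see \cite{zdl08}.

\begin{lemma}\label{lm2}
Under Assumption \ref{as1}, the unique positive definite solution of (\ref{are}) is $P=W^{-1}$, where
\begin{equation}
W=\int_0^\infty\e^{-A_\gamma t}BB^{\mathrm H}\e^{-A_\gamma^{\mathrm H}t}\dd t .\label{gram}
\end{equation}
Moreover, for all $x$, $u$ and $t\ge0$,
\begin{gather*}
\|Bu\|_P\le\sqrt h\|u\|,\qquad\|Fx\|\le\sqrt h\|x\|_P,\\
\|\e^{-At}\|_P\le\e^{\gamma t/2},\qquad\|\e^{(A+BF)t}\|_P\le\e^{-\gamma t/2}.
\end{gather*}
\end{lemma}

\begin{proof}
For $W=P^{-1}$, equation (\ref{are}) reads $A_\gamma W+WA_\gamma^{\mathrm H}=BB^{\mathrm H}$. This gives (\ref{gram}) and $\tr(B^{\mathrm H}PB)=h$, so $\|P^{1/2}B\|^2\le h$. The last two bounds follow from $A^{\mathrm H}P+PA\ge-\gamma P$ and $(A+BF)^{\mathrm H}P+P(A+BF)\le-\gamma P$.
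\end{proof}

\section{Convergence Rate of Truncated Pseudo-Predictor Feedback}\label{sec3}

\subsection{A Quantitative Hautus Test}

Lemma \ref{lm2} bounds $P^{1/2}B$, but the truncation error involves each $P^{1/2}B_i$ separately. We therefore need a bound on $P$ itself.

\begin{proposition}\label{pp1}
Let (\ref{sys}) satisfy Assumption \ref{as1} and have margin $\delta$. If $h\tau\le\delta/10$, then in the coordinates of Definition \ref{def},
\begin{equation}
\|P\|\le\frac{9h}{b^2\delta^2}.
\end{equation}
\end{proposition}

\begin{proof}
Choose a unit vector $v$ such that $vWv^{\mathrm H}=1/\|P\|$, the smallest eigenvalue of $W$, and put $w(t)=v\e^{-A_\gamma t}$. By (\ref{gram}), $w(t)Ww(t)^{\mathrm H}\le vWv^{\mathrm H}$ for $t\ge0$. Hence $\|w(t)\|\le1$. Let
\[
\hat w(\omega)=\int_0^\infty w(t)\e^{\ii\omega t}\dd t=v(A_\gamma-\ii\omega I)^{-1}.
\]
By the Plancherel identity,
\begin{equation}
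\frac1{2\pi}\int_{\mathbf R}\|\hat w(\omega)B\|^2\dd\omega=\frac1{\|P\|}.\label{planch}
\end{equation}

We first apply (\ref{margin}) to $\hat w=\hat w(\omega)$. We have $\hat w(\ii\omega I-A)=-v+\frac\gamma2\hat w$ and
\[
\hat w\e^{-A\tau_i}=\e^{(\gamma/2-\ii\omega)\tau_i}\left(\hat w-\int_0^{\tau_i}w(t)\e^{\ii\omega t}\dd t\right).
\]
Since $\gamma\tau\le h\tau\le0.1$, the second identity yields
\[
\frac1b\|\hat wB-\hat w\mathcal B(\ii\omega)\|
\le(\e^{\gamma\tau/2}-1)\|\hat w\|+\tau\e^{\gamma\tau/2}
\le0.6h\tau\|\hat w\|+1.1\tau .
\]
Therefore (\ref{margin}) implies
\begin{equation}
(\delta-1.1h\tau)\|\hat w(\omega)\|\le2.1\tau+\frac1b\|\hat w(\omega)B\|.\label{point}
\end{equation}

We now integrate (\ref{point}) against a weight of small total mass. Let
\[
\Theta(s)=\frac{\det(sI-A_\gamma)}{\det(sI+A_\gamma)},\qquad\varphi(s)=(1-\Theta(s))^2 .
\]
The function $\Theta$ has real coefficients, has no pole in $\Re s\ge0$, and has modulus one on the imaginary axis. At infinity, $1-\Theta(s)=h/s+O(s^{-2})$. Closing the contour in the right half-plane gives
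\begin{equation}
\frac1{2\pi}\int_{\mathbf R}|\varphi(\ii\omega)|\dd\omega
=\frac1\pi\int_{\mathbf R}\Re\,(1-\Theta(\ii\omega))\dd\omega=h.\label{mass}
\end{equation}
As $|\varphi(\ii\omega)|\le4$, we also have $\frac1{2\pi}\int|\varphi(\ii\omega)|^2\dd\omega\le4h$. By the Cayley--Hamilton theorem $\varphi(A_\gamma)=I$, so the Cauchy formula gives
\begin{equation}
v=v\varphi(A_\gamma)=\frac1{2\pi}\int_{\mathbf R}\varphi(\ii\omega)\hat w(\omega)\dd\omega .\label{repro}
\end{equation}
Take norms in (\ref{repro}), and use (\ref{point}), (\ref{mass}), (\ref{planch}) and the Cauchy--Schwarz inequality. The result is
\[
\delta-1.1h\tau\le2.1h\tau+\frac{2\sqrt h}{b\|P\|^{1/2}} .
\]
The claim follows because $\delta-3.2h\tau\ge2\delta/3$.
\end{proof}

\begin{remark}
Passing from a resolvent inequality to a Gramian bound by the Fourier transform is a known method for conservative systems \cite{miller}. Evaluating a matrix function modulo the Blaschke product of the spectrum is also known \cite{nikolski}. The feature used here is that the weight $|\varphi|$ has mass $h$ however far $A$ is from normal. For other estimates of the Gramian, see \cite{tp}, which uses the distance to uncontrollability and the controllability index, and \cite{bc}, which gives asymptotics for a fixed pair with imaginary spectrum.
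\end{remark}

\subsection{Rate of the Closed-Loop System}

We allow a complex multiplier $\nu$ in the gain for use in Section \ref{sec5}. Stabilization is the case $\nu=\kappa=1$.

\begin{theorem}\label{th1}
Let (\ref{sys}) satisfy Assumption \ref{as1} and have margin $\delta$. Let $\kappa\ge1$ and $\sigma>0$ satisfy
\begin{equation}
\tr A+n\sigma\le\frac{\delta}{40\kappa\tau}.\label{budget}
\end{equation}
Take $\gamma=2\sigma$ and $0\le\theta\le4\sqrt\kappa\,\tau/\delta$. Then $\rho(\nu K_\theta)>\sigma$ for every $\nu\in\mathbf C$ with $\Re\nu\ge1$ and $\Re(1/\nu)\ge1/\kappa$.
\end{theorem}

\begin{proof}
We work in the coordinates of Definition \ref{def}. Put $\beta=\Re(1/\nu)\in[1/\kappa,1]$. The hypotheses give
\begin{equation}
\frac{h\tau}\delta\le\frac\beta{20},\qquad h\theta\le\frac{\sqrt\beta}5,\qquad
\frac1{|\nu|^2}=\frac{\beta}{\Re\nu}\le\beta .\label{small}
\end{equation}
Suppose that there is a characteristic root $s$ with $\Re s\ge-\gamma/2$. Then $(sI-A)x=\mathcal B(s)u$ and $u=\nu K_\theta x$ for some $x\ne0$. Following the reduction of \cite{artstein}, define
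\[
Q=\sum_{i=1}^p\int_0^{\tau_i}\e^{-A(\tau_i-t)}\e^{-st}B_i\dd t,\qquad\xi=x+Qu,\qquad y=F\xi .
\]
Since $(sI-A)Q=B-\mathcal B(s)$, we have $(sI-A)\xi=Bu$. Multiply by $\xi^{\mathrm H}P$, take real parts and use (\ref{are}) to obtain
\begin{equation}
(2\Re s+\gamma)\|\xi\|_P^2=\|y-u\|^2-\|u\|^2 .\label{energy}
\end{equation}
We shall estimate the two terms in
\begin{equation}
u/\nu-y=(K_\theta-F)\xi-K_\theta Qu .\label{split}
\end{equation}

By Lemma \ref{lm2}, $\|K_\theta Qu\|\le\sqrt h\|Qu\|_P$. Lemma \ref{lm2}, Proposition \ref{pp1} and (\ref{small}) then give
\begin{equation}
\|K_\theta Qu\|\le\sqrt h\,\tau\e^{\gamma\tau/2}\|P\|^{1/2}b\|u\|
\le\frac{3.2h\tau}\delta\|u\|\le0.16\beta\|u\|.\label{err1}
\end{equation}
For the other term we use two identities, both verified by differentiation:
\begin{align*}
K_\theta-F&=\int_0^\theta F\e^{(A+BF)t}BF\e^{-At}\dd t,\\
\e^{-At}\xi&=\e^{-st}\xi+\int_0^t\e^{-A(t-t')}\e^{-st'}Bu\,\dd t' .
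\end{align*}
By Lemma \ref{lm2}, $\|F\e^{(A+BF)t}B\|\le h\e^{-\gamma t/2}$ and $\|F\e^{-At}\xi\|\le\e^{\gamma t/2}(\|y\|+ht\|u\|)$. Hence
\begin{equation}
\|(K_\theta-F)\xi\|\le h\theta\|y\|+\tfrac12(h\theta)^2\|u\|.\label{err2}
\end{equation}
Insert (\ref{err1}), (\ref{err2}) and $\|y\|\le\|y-u/\nu\|+\sqrt\beta\|u\|$ into (\ref{split}). By (\ref{small}),
\[
\|y-u/\nu\|\le\tfrac54(0.2+0.02+0.16)\beta\|u\|=0.475\beta\|u\|.
\]
Also $|1-1/\nu|^2=1-2\beta+|\nu|^{-2}\le1-\beta$, so $|1-1/\nu|\le1-\beta/2$. Consequently
\[
\|y-u\|\le(1-0.025\beta)\|u\|.
\]
The left side of (\ref{energy}) is nonnegative, so $u=0$ and $y=0$. Then $\xi=x\ne0$ and $s$ is an eigenvalue of $A$, whence $\Re s\ge0$. The left side of (\ref{energy}) is now positive and the right side is zero. This contradiction proves the theorem.
\end{proof}

\begin{remark}
The horizons $\theta=0$ and $\theta=\tau$ are always admissible, so the theorem also covers the TPF. The horizon $\sum_i\tau_i$ is admissible when $p\le4/\delta$, and in particular for the three delays treated in \cite{zc}. When $\tr A=0$, every $\gamma\le\delta/(20n\tau)$ is then stabilizing.
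\end{remark}

\begin{remark}\label{rm1}
No margin is needed when $p=1$. In that case $Q=\int_0^\tau\e^{(A-sI)t}B\,\dd t$. Since $A^{\mathrm H}P+PA\le(h-\gamma)P$, we get $\|K_\theta Q\|\le h\tau\e^{h\tau/2}$. Thus (\ref{err1}), and with it Theorem \ref{th1}, holds with $\delta=1$ for every single-delay system satisfying Assumption \ref{as1}. This recovers the known order $1/(n\tau)$.
\end{remark}

\section{A Limit for All Constant Gains}\label{sec4}

\subsection{Construction of the Plants}

We now show that a second delay makes the factor $\delta$ unavoidable, and that it multiplies the losses due to $n$ and $\kappa$. Replacing $(A,B_i,\tau_i)$ by $(A/\tau,B_i/\tau,\tau\tau_i)$ preserves the margin and divides all rates by $\tau$. It therefore suffices to construct plants with largest delay $1$.

Fix $n\ge1$, $0<\delta\le1/500$ and $0\le a\le1/25$, and put $z=5\delta\le1/100$. For $M\in\{0,2\}$ let $S$ be the weighted shift
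\[
Se_j=\ell_je_{j+1}\quad(j<n),\qquad Se_n=0,
\]
where $\ell_j=2^{n+1}$, except that $\ell_1=1$ when $M=2$. The plant $\Sigma_M$ is
\begin{equation}
\dot x(t)=(aI+S)x(t)-e_1u(t)+\e^{a}\big((\e^z-Mz)e_1+MSe_1\big)u(t-1).\label{plant}
\end{equation}
The weights only select coordinates in which the margin is easy to check. They do not affect the achievable rates. The next lemma is proved in the appendix.

\begin{lemma}\label{lm3}
The plants $\Sigma_0$ and $\Sigma_2$ satisfy Assumption \ref{as1} and have margin $\delta$.
\end{lemma}

Let $\mathcal B_0(s)$ denote $\mathcal B(s)$ for $a=0$. Since $\mathcal B(s+a)=\mathcal B_0(s)$, the parameter $a$ moves every closed-loop root to the right by $a$. We may thus compute the characteristic function with $a=0$.

For a real row vector $K$, let $q(s)=-s^nK(sI-S)^{-1}e_1$. This is a real polynomial of degree less than $n$, and its coefficient of $s^{n-1}$ is $k=-Ke_1$. We have $-s^nK(sI-S)^{-1}Se_1=sq(s)-ks^n$. The formula for the determinant of a rank-one perturbation gives
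\begin{align}
\Phi_K(s)&:=\e^s\det(sI-S-\mathcal B_0(s)K)\nonumber\\
&\phantom{:}=s^n(\e^s-Mk)+(s-z)\big(M-E(s)\big)q(s),\label{char}
\end{align}
where
\begin{equation}
E(s)=\frac{\e^s-\e^z}{s-z}=\int_0^1\e^{ts+(1-t)z}\dd t .\label{E}
\end{equation}
The last term of (\ref{char}) vanishes at $s=z$ for every gain. This is an interpolation constraint of the kind caused by a right half-plane zero \cite{fl}.

\subsection{Location of the Closed-Loop Roots}

We shall compare this constraint with a positivity property, which extends the sign rule for the coefficients of a Hurwitz polynomial. It is closely related to the differentiation arguments of \cite{bbin,knmm}.

\begin{lemma}\label{lm4}
If $\Phi_K$ has no zero in $\Re s\ge-\sigma$, then all its Taylor coefficients at $-\sigma$ are nonnegative.
\end{lemma}

\begin{proof}
We have $\Phi_K=p_0\e^s+p_1$, where $p_0=s^n-q$ is monic of degree $n$ and $p_1=(\e^z-Mz)q+M(sq-ks^n)$ has degree less than $n$. The real polynomials
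\[
p_0(s)\e^{-\sigma}\left(1+\frac{s+\sigma}j\right)^j+p_1(s),\qquad j=1,2,\dots,
\]
converge to $\Phi_K$ locally uniformly. In $\Re s\ge-\sigma$ we have $|1+(s+\sigma)/j|\ge1$, so their zeros in that half-plane lie in a bounded set independent of $j$. For large $j$ there are therefore no such zeros. As polynomials in $s+\sigma$ they are then Hurwitz with positive leading coefficient, so all their coefficients are positive. Let $j\to\infty$.
\end{proof}

For $0<n\sigma\le2z$ and a function $g$ analytic on the closed disc $|s|\le1/2$, define
\begin{equation}
\mathcal T(g)=\frac1{2\pi\ii}\oint_{|s|=1/2}\frac{g(s)}{(s+\sigma)^n(s-z)}\dd s .
\end{equation}

\begin{lemma}\label{lm5}
The linear functional $\mathcal T$ has the following properties.
\begin{itemize}
\item[(a)] If $g$ is a polynomial of degree at most $n$, then $\mathcal T(g)$ is its coefficient of $s^n$.
\item[(b)] If the Taylor coefficients of $g$ at $-\sigma$ are nonnegative, then $\mathcal T(g)\ge0$ and $g(z)\ge z^n(1+n\sigma/z)\mathcal T(g)$.
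\item[(c)] If $\psi$ is analytic on the disc, then $|\mathcal T(s^n\psi)-\psi(z)|\le2.2\,n\sigma\max_{|s|=1/2}|\psi(s)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Expanding the contour to infinity proves (a). If $g(s)=\sum_jg_j(s+\sigma)^j$, then (a) and the Cauchy formula give $\mathcal T(g)=\sum_{j\ge n}g_j(z+\sigma)^{j-n}$. The series converges because $z+2\sigma<1/2$. When all $g_j\ge0$, it follows that $g(z)\ge(z+\sigma)^n\mathcal T(g)\ge0$, and Bernoulli's inequality proves (b). Finally,
\[
\mathcal T(s^n\psi)-\psi(z)=\frac1{2\pi\ii}\oint_{|s|=1/2}\left((1+\sigma/s)^{-n}-1\right)\frac{\psi(s)}{s-z}\dd s .
\]
On the contour $|s-z|\ge0.49$, and the first factor has modulus at most $(1-2\sigma)^{-n}-1\le2n\sigma/0.96$. This proves (c).
\end{proof}

\begin{theorem}\label{th2}
Let $n\ge1$, $\tau>0$, $0<\delta\le1/500$ and $0\le a\le1/(25\tau)$. There are single-input plants $\Sigma_2$ and $\Sigma_0$ of order $n$, with delays $0$ and $\tau$ and all eigenvalues of $A$ equal to $a$, which satisfy Assumption \ref{as1}, have margin $\delta$, and have the following properties.
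\begin{itemize}
\item[(i)] For $\Sigma_2$ and every real gain $K$,
\[
\tr A+n\rho(K)\le\frac{10\delta}\tau .
\]
\item[(ii)] For $\Sigma_0$, every real gain $K$ and every $\kappa\ge2$,
\[
\tr A+n\min\{\rho(K),\rho(\kappa K)\}\le\frac{20\delta}{\kappa\tau}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By time scaling and Lemma \ref{lm3}, we need only prove the inequalities for (\ref{plant}). Their left sides do not depend on $a$, so we take $a=0$.

(i) Let $M=2$ and $\sigma=2z/n=10\delta/n$, and suppose that $\rho(K)>\sigma$. Put $D=2-E$. By (\ref{E}), the Taylor coefficients of $E$ at $-\sigma$ are nonnegative, and
\[
|E(s)|\le2\e^z(\e^{1/2}-1)<\tfrac43\qquad(|s|\le\tfrac12).
\]
Hence $1/D=\sum_{j\ge0}2^{-j-1}E^j$ is analytic on the disc, is bounded there by $3/2$, and has nonnegative Taylor coefficients at $-\sigma$. By Lemma \ref{lm4}, the Taylor coefficients of $G=\Phi_K/D$ at $-\sigma$ are nonnegative too.

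Let $\zeta=\e^z-2k$. Equation (\ref{char}) gives
\[
G(s)=(s-z)q(s)+\zeta\frac{s^n}{D(s)}+s^n\frac{\e^s-\e^z}{D(s)},\qquad G(z)=\frac{\zeta z^n}{D(z)} .
\]
Here $D(z)=2-\e^z\in(0,1)$. The number $G(z)$ is nonnegative and nonzero, so $\zeta>0$. On the disc $|\e^s-\e^z|\le2/3$. Since $2.2n\sigma\le0.044$, parts (a) and (c) of Lemma \ref{lm5} yield
\begin{align*}
\mathcal T(G)&\ge\frac{\e^z-\zeta}2+\zeta\left(\frac1{D(z)}-0.066\right)-0.044\\
&\ge\zeta\left(\frac1{D(z)}-0.566\right)\ge\frac{0.43\,\zeta}{D(z)} .
\end{align*}
Part (b), with $1+n\sigma/z=3$, now gives $G(z)\ge1.29\,G(z)$. This is impossible.

(ii) Let $M=0$ and $\sigma=4z/(n\kappa)=20\delta/(n\kappa)$, so that $n\sigma\le2z$. Suppose that both $\rho(K)$ and $\rho(\kappa K)$ exceed $\sigma$. By (\ref{char}),
\[
\Phi_K=\left(1-\frac1\kappa\right)s^n\e^s+\frac1\kappa\Phi_{\kappa K},\qquad\Phi_K(z)=z^n\e^z .
\]
Lemmas \ref{lm4} and \ref{lm5}(b) give $\mathcal T(\Phi_{\kappa K})\ge0$. Lemma \ref{lm5}(c) gives
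\[
\mathcal T(s^n\e^s)\ge\e^z(1-4n\sigma)\ge\e^z(1-0.16/\kappa).
\]
Applying Lemmas \ref{lm4} and \ref{lm5}(b) to $\Phi_K$, we obtain
\[
1\ge\left(1+\frac4\kappa\right)\left(1-\frac1\kappa\right)\left(1-\frac{0.16}\kappa\right)
\ge1+\frac{2.84}\kappa-\frac{4.64}{\kappa^2}.
\]
The right side exceeds $1$ for $\kappa\ge2$, which is a contradiction.
\end{proof}

Let $R(n,\tau,\delta)$ be the infimum of $\sup_{K\in\mathbf R^{m\times n}}\rho(K)$ over all systems of order $n$, largest delay $\tau$ and margin $\delta$ that satisfy Assumption \ref{as1} with $\tr A=0$. Theorems \ref{th1} and \ref{th2} give
\begin{equation}
\frac{\delta}{40n\tau}\le R(n,\tau,\delta)\le\frac{10\delta}{n\tau},\qquad0<\delta\le\frac1{500}.
\end{equation}

\begin{remark}
The two theorems also show how far the assumption of polynomial instability can be relaxed. Under Assumption \ref{as1}, the TPPF with $\theta=\tau$ and a suitable $\gamma$ stabilizes every system with margin $\delta$ and $\tr A<\delta/(40\tau)$. For $\delta\le1/500$, no real constant gain stabilizes the plant $\Sigma_2$ with $\tr A=10\delta/\tau$. Predictor feedback gives that same plant any desired rate, since $(A,B)$ is controllable.
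\end{remark}

\section{Applications to the Consensus Rate of Multi-Agent Systems}\label{sec5}

\subsection{Problem Formulation and Assumptions}

Consider $N\ge2$ copies of (\ref{sys}) that share a real gain $K$:
\begin{equation}
\dot x_j(t)=Ax_j(t)+\sum_{i=1}^pB_iu_j(t-\tau_i),\qquad
u_j(t)=K\sum_{k=1}^Nl_{jk}x_k(t).\label{agents}
\end{equation}
Here $L=[l_{jk}]$ is the Laplacian of a digraph with nonnegative weights.

\begin{assumption}\label{as2}
The digraph has a directed spanning tree.
\end{assumption}

Then $0$ is a simple eigenvalue of $L$, and the remaining eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts. Bringing $L$ to Jordan form, as in \cite{zc,zl14auto}, shows that the differences $x_j-x_1$ obey a retarded system with characteristic function $\prod_{j\ge2}\det(sI-A-\lambda_j\mathcal B(s)K)$. They converge at the rate
\[
\rho_L(K)=\min_{j\ge2}\rho(\lambda_jK),
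\]
and consensus holds exactly when $\rho_L(K)>0$. Define the eigenratio
\begin{equation}
\kappa=\frac{\max_{j\ge2}\left(|\lambda_j|^2/\Re\lambda_j\right)}{\min_{j\ge2}\Re\lambda_j}\ge1 .\label{kappa}
\end{equation}
If the spectrum of $L$ is real, as it is for undirected graphs, then $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue.

\subsection{The Worst-Case Consensus Rate}

\begin{theorem}\label{th3}
Let Assumption \ref{as2} hold, let $\kappa$ be given by (\ref{kappa}), and let $\mu=1/\min_{j\ge2}\Re\lambda_j$.
\begin{itemize}
\item[(i)] Suppose that the agents satisfy Assumption \ref{as1} and have margin $\delta$, and that $\sigma>0$ satisfies $\tr A+n\sigma\le\delta/(40\kappa\tau)$. Then the TPPF protocol $K=\mu K_\theta$, with $\gamma=2\sigma$ and $0\le\theta\le4\sqrt\kappa\,\tau/\delta$, gives $\rho_L(K)>\sigma$.

\item[(ii)] Suppose that the spectrum of $L$ is real, and let $n,\tau,\delta,a$ be as in Theorem \ref{th2}. Take the agents to be $\Sigma_2$ if $\kappa<2$ and $\Sigma_0$ if $\kappa\ge2$. Then every real gain $K$ satisfies
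\[
\tr A+n\rho_L(K)\le\frac{20\delta}{\kappa\tau}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Each $\nu=\mu\lambda_j$ satisfies $\Re\nu\ge1$ and $\Re(1/\nu)=\Re\lambda_j/(\mu|\lambda_j|^2)\ge1/\kappa$. Theorem \ref{th1} applies to all of them.

(ii) Both $1/\mu$ and $\kappa/\mu$ are eigenvalues of $L$. Hence $\rho_L(K)\le\min\{\rho(K/\mu),\rho(\kappa K/\mu)\}$. For $\kappa\ge2$ use Theorem \ref{th2}(ii). For $\kappa<2$ use Theorem \ref{th2}(i) and $10\le20/\kappa$.
\end{proof}

Thus, for $\delta\le1/500$ and each graph with a spanning tree and a real spectrum, the worst-case consensus rate of polynomially unstable agents lies between $\delta/(40n\kappa\tau)$ and $20\delta/(n\kappa\tau)$.

\section{Two Illustrative Examples}\label{sec6}

\subsection{Oscillators with a Long Delay}

The plant simulated in \cite{zc} is $\dot x(t)=Ax(t)-e_2u(t)-e_4u(t-\tau)$ with
\[
A=\begin{bmatrix}0&1&0&0\\-1&0&1&0\\0&0&0&1\\0&0&-1&0\end{bmatrix}
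\]
and $\tau=\pi/2$. Let $\tau\ge1$ now be arbitrary. Every left eigenvector of $A$ has the form $(0,0,v_3,v_4)$ with $v_4\ne0$. So $(A,B)$ is controllable and $\varepsilon=1$ for all $\tau$. By Lemma \ref{lm1} and Theorem \ref{th1}, the controller of \cite{zc} achieves a rate of at least $c/\tau$, with $c>0$ independent of $\tau$.

Cancellation does occur for $\ddot y(t)+y(t)=u(t)+u(t-\tau)$, where $\varepsilon=|\cos(\tau/2)|$. If $\tau\ge1$ is not an odd multiple of $\pi$, the same results guarantee a rate of at least a constant times $|\cos(\tau/2)|/\tau$.

\subsection{Consensus of Integrator Chains}

Take the six-agent network of \cite{zc}. Its Laplacian eigenvalues are $0,1,1,2,2,3$, so $\kappa=3$. Let each agent obey
\[
y^{(n)}(t)=\e^zu(t-1)-u(t),\qquad0<z\le1/100 .
\]
After a scaling of the state this is $\Sigma_0$ with $a=0$ and $\delta=z/5$. By Theorem \ref{th3}, the TPPF protocol achieves the rate $z/(600n)$, and no common gain achieves more than $4z/(3n)$.

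If the term $-u(t)$ is deleted, Remark \ref{rm1} gives the rate $1/(120n)$ for every $z$. The presence of the undelayed term thus slows the best protocol of the form (\ref{agents}) by an arbitrarily large factor as $z\to0$.

\section{Conclusion}\label{sec7}

We have bounded from both sides what constant gains can guarantee under multiple input delays. For controllable systems with no eigenvalue in the open left half-plane and margin $\delta\le1/500$, the largest value of $\tr A+n\sigma$ that can be guaranteed is of order $\delta/\tau$. For consensus over a graph with a spanning tree and a real Laplacian spectrum, it is of order $\delta/(\kappa\tau)$. The TPPF with an admissible horizon attains both orders, and two delays suffice to show that they cannot be exceeded. These are worst-case statements, and an individual plant may admit a faster gain. We have not determined the best constants, or whether (\ref{kappa}) gives the sharp dependence for graphs with nonreal spectrum.

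\section*{Appendix}

\subsection*{A1. Proof of Lemma \ref{lm1}}

If $vA=\lambda v$ and $v\ne0$, then $v\mathcal B(\lambda)=vB\ne0$ by controllability. Compactness and $|\e^{-\lambda\tau_i}|=1$ give $0<\varepsilon\le1$. Using this $v$ and $\ii\omega=\lambda$ in (\ref{margin}), together with $\sum_i\|vB_i\|\le b\|v\|$, gives $\delta\le\varepsilon$.

For the converse, all constants below depend only on $A,B_1,\dots,B_p$. Let $d\in(0,1]$ be a lower bound for the distances between distinct eigenvalues of $A$, and let $0<\eta\le d/8$. Fix coordinates in which $A$ is in Jordan form with ones below the diagonal. Then multiply the $j$th coordinate of each block by $(\eta/\tau)^{j-1}$. In the new coordinates
\[
\tau A=\tau\Lambda+\eta J,
\]
where $\Lambda$ is diagonal and $J$ is a direct sum of unit shifts. The rows of $B_i$ at the first coordinates of the blocks are unchanged. All other rows are multiplied by at most $\eta$, because $\tau\ge1$. In particular $b$ is bounded by a constant.

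Put $c_1=1/(n2^{n+2})$. Let $\|v\|=1$ and $r=\tau v(\ii\omega I-A)$, and suppose that $\|r\|\le c_1\eta$. Then $\tau\|v(\ii\omega I-\Lambda)\|\le2\eta$. Hence an eigenvalue $\lambda$ nearest to $\ii\omega$ satisfies $\tau|\ii\omega-\lambda|\le2\eta$. The other eigenvalues are at distance at least $d/2$ from $\ii\omega$, so the part of $v$ outside the blocks of $\lambda$ has norm at most $4\eta/d\le1/2$.

Let $v^\circ$ be the part of $v$ on the first coordinates of the blocks of $\lambda$, so that $v^\circ A=\lambda v^\circ$. Inside each such block, $\eta v_{j+1}=\tau(\ii\omega-\lambda)v_j-r_j$, and hence $|v_{j+1}|\le2|v_j|+c_1$. It follows that $1/2\le n2^n(\|v^\circ\|+c_1)$, that is, $\|v^\circ\|\ge c_1$. Therefore
\[
\|v^\circ\mathcal B(\lambda)\|\ge\varepsilon\sum_i\|v^\circ B_i\|\ge c_2\varepsilon
\]
for a constant $c_2>0$. The bounds above and $|\e^{-\ii\omega\tau_i}-\e^{-\lambda\tau_i}|\le2\eta$ also give $\|v\mathcal B(\ii\omega)-v^\circ\mathcal B(\lambda)\|\le C\eta$ for a constant $C>0$.

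Choose $\eta=c_3\varepsilon$ with $c_3=\min\{d/8,c_2/(2C)\}$. Every unit vector $v$ then satisfies either $\|r\|>c_1c_3\varepsilon$ or $\|v\mathcal B(\ii\omega)\|\ge c_2\varepsilon/2$. This proves (\ref{margin}) with $\delta=c\varepsilon$.

\subsection*{A2. Proof of Lemma \ref{lm3}}

Let $S'$ be a shift of size at most $n$ whose weights all equal $\ell=2^{n+1}$. We first show that
\begin{equation}
\|v\|\le2|v_1|+\|v(sI-S')\|\qquad(s\in\mathbf C).\label{chain}
\end{equation}
If $|s|\ge\ell/2$, this holds because $\|(sI-S')^{-1}\|\le\sum_{j=0}^{n-1}\ell^j/|s|^{j+1}\le1$. If $|s|\le\ell/2$, it follows from
\[
\|v\|-|v_1|\le\|vS'\|/\ell\le\tfrac12\|v\|+\|v(sI-S')\|/\ell .
\]

Now let $\Re s\le0$, $r=v(sI-S)$ and $\Delta=\|r\|+|v\mathcal B_0(s)|/b$, where $b$ belongs to the plant (\ref{plant}). We claim that
\begin{equation}
\|v\|\le5\Delta/z=\Delta/\delta.\label{claim}
\end{equation}
With $s=\ii\omega-a$ this is (\ref{margin}). With $s=0$ it shows that $vB=v\mathcal B_0(0)\ne0$ for each left eigenvector $v$ of $A$, so $(A,B)$ is controllable. It remains to prove (\ref{claim}). Since $vSe_1=sv_1-r_1$,
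\begin{equation}
\e^sv\mathcal B_0(s)=(s-z)\big(M-E(s)\big)v_1-Mr_1 .\label{vB}
\end{equation}

For $M=0$ we have $b=1+\e^{a+z}\le2.1$ and $|(s-z)E(s)|=|\e^s-\e^z|\ge z$. So (\ref{vB}) gives $z|v_1|\le|v\mathcal B_0(s)|$, and (\ref{chain}) gives $\|v\|\le4.2\Delta/z$.

For $M=2$ we have $b\le1+\sqrt5\,\e^a\le3.4$ and $|E(s)|\le\e^z\le1.02$. So (\ref{vB}) gives $|s-z||v_1|\le3.5\Delta$. Since $|s-z|\ge\max\{z,|s|\}$, we obtain $|v_1|\le3.5\Delta/z$, which settles the case $n=1$. For $n\ge2$ we also obtain $|v_2|=|sv_1-r_1|\le4.5\Delta$. Applying (\ref{chain}) to $(v_2,\dots,v_n)$ yields
\[
\|v\|\le|v_1|+2|v_2|+\|r\|\le(3.5/z+10)\Delta\le3.6\Delta/z .
\]
This proves (\ref{claim}).

\begin{thebibliography}{99}

\bibitem{artstein} Z. Artstein. Linear systems with delayed controls: a reduction. \emph{IEEE Trans. Automat. Control}, 27, 1982.

\bibitem{mo} A. Manitius and A. Olbrot. Finite spectrum assignment problem for systems with delays. \emph{IEEE Trans. Automat. Control}, 24, 1979.

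\bibitem{linfang} Z. Lin and H. Fang. On asymptotic stabilizability of linear systems with delayed input. \emph{IEEE Trans. Automat. Control}, 52, 2007.

\bibitem{zld10} B. Zhou, Z. Lin, and G.-R. Duan. Global and semi-global stabilization of linear systems with multiple delays and saturations in the input. \emph{SIAM J. Control Optim.}, 48, 2010.

\bibitem{zld12} B. Zhou, Z. Lin, and G.-R. Duan. Truncated predictor feedback for linear systems with long time-varying input delays. \emph{Automatica}, 48, 2012.

\bibitem{zl14tac} B. Zhou and Z. Lin. Truncated predictor feedback stabilization of polynomially unstable linear systems with multiple time-varying input delays. \emph{IEEE Trans. Automat. Control}, 59, 2014.

\bibitem{zz25} B. Zhou and K. Zhang. Stabilization of linear systems with multiple unknown time-varying input delays by linear time-varying feedback. arXiv:2504.21493, 2025.

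\bibitem{zc} B. Zhou and S. Cong. Stabilization and consensus of linear systems with multiple input delays by truncated pseudo-predictor feedback. arXiv:1409.2723, 2014.

\bibitem{zhou14} B. Zhou. Pseudo-predictor feedback stabilization of linear systems with time-varying input delays. \emph{Automatica}, 50, 2014.

\bibitem{yoonlin} S. Y. Yoon and Z. Lin. Truncated predictor feedback control for exponentially unstable linear systems with time-varying input delay. \emph{Systems Control Lett.}, 62, 2013.

\bibitem{bbin} T. Balogh, I. Boussaada, T. Insperger, and S.-I. Niculescu. Conditions for stabilizability of time-delay systems with real-rooted plant. \emph{Int. J. Robust Nonlinear Control}, 32, 2022.

\bibitem{knmm} V. L. Kharitonov, S.-I. Niculescu, J. Moreno, and W. Michiels. Static output feedback stabilization: necessary conditions for multiple delay controllers. \emph{IEEE Trans. Automat. Control}, 50, 2005.

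\bibitem{fueyo} S. Fueyo, G. Mazanti, I. Boussaada, Y. Chitour, and S.-I. Niculescu. On the pole placement of scalar linear delay systems with two delays. arXiv:2204.12821, 2022.

\bibitem{hale} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{eising} R. Eising. Between controllable and uncontrollable. \emph{Systems Control Lett.}, 4, 1984.

\bibitem{zdl08} B. Zhou, G.-R. Duan, and Z. Lin. A parametric Lyapunov equation approach to the design of low gain feedback. \emph{IEEE Trans. Automat. Control}, 53, 2008.

\bibitem{miller} L. Miller. Controllability cost of conservative systems: resolvent condition and transmutation. \emph{J. Funct. Anal.}, 218, 2005.

\bibitem{nikolski} N. K. Nikolski. Condition numbers of large matrices, and analytic capacities. \emph{St. Petersburg Math. J.}, 17, 2006.

\bibitem{tp} A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

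\bibitem{bc} M.-A. Belabbas and X. Chen. On infinite-horizon minimum energy control. arXiv:2502.17795, 2025.

\bibitem{fl} J. S. Freudenberg and D. P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Trans. Automat. Control}, 30, 1985.

\bibitem{zl14auto} B. Zhou and Z. Lin. Consensus of high-order multi-agent systems with large input and communication delays. \emph{Automatica}, 50, 2014.

\end{thebibliography}

\end{document}
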